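# Lower bounds for Fréchet means of unlabelled ranked tree shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranked tree shapes record the branching history of exchangeable individuals. Samyak and Palacios proposed to summarize a distribution of such trees by its Fréchet mean under a distance between $\mathbf F$-matrices. They computed the mean by mixed integer programming and conjectured that all Fréchet means of a distribution lie very close together. We prove limits on both points for isochronous shapes with a large number $n$ of leaves and no branch lengths.

Under the Euclidean distance $d_2$, any distribution can be contaminated by an arbitrarily small fixed amount so that it has two means at distance of order $n\sqrt{\log n}$. This is the largest possible order. Consequently, the minimax error of estimating the mean from $m$ independent trees has order $n^2/\sqrt m+n\sqrt{\log n}$. Under $d_1$, the distance between two means can be a constant fraction of the diameter of the space.

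We also show that branch and bound, with convex relaxations of the original quadratic objective, needs $\exp(cn\log n)$ nodes to certify a $d_2$ mean of the Kingman coalescent. This holds for all branching rules and valid cutting planes.

## 1. Introduction

Ranked unlabelled trees describe ancestry when the order of the branching events matters and the identities of the sampled individuals do not. They allow one to compare genealogies inferred from different tumours, outbreaks or populations. An analysis usually produces many such trees, and one would like to report a single representative.

For labelled trees, Fréchet means in the space of Billera et al. (2001) serve this purpose (Brown and Owen, 2020). For ranked tree shapes, Kim et al. (2020) introduced distances $d_1$ and $d_2$ based on an integer matrix encoding, and Samyak and Palacios (2021) developed the corresponding Fréchet means. Their paper leaves two questions. First, the mean need not be unique, and they conjecture, without specifying a rate, that the set of means has very small diameter. Second, their mixed integer program slows down sharply with $n$, even for the Kingman model.

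Fallesen et al. (2026) have since given a dynamic program, with a Fibonacci number of states, that finds all $d_2$ means. They report several Kingman means for each $n$ from 5 to 25. We know of no earlier asymptotic lower bound for either question.

In this article we determine the worst-case order of the diameter of the mean set for isochronous ranked tree shapes. Under $d_2$ it is $n\sqrt{\log n}$. This is small compared with the diameter of the space, which has order $n^2$. However, the root mean square difference between the matrix entries of two means is unbounded, and two means can disagree about the parents of a positive fraction of the nodes. For large $n$, such examples occur within any fixed total variation distance of every distribution. Under $d_1$ the conjecture fails even in the relative sense.

We then show that the slowdown of the integer program cannot be removed by better branching or better cuts. As long as the quadratic objective is kept, the Kingman instance requires a number of nodes that is at least a fixed power of the number of all trees. The dynamic program needs only $\exp(O(n))$ arithmetic operations.

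Dense non-uniqueness of Fréchet means is studied in a geometric setting by Huckemann and Lytchak (2026). The passage from non-uniqueness to estimation lower bounds appears in Hundrieser et al. (2024). Lower bounds for general branch and bound on specially constructed linear instances were proved by Dadush and Tiwari (2020), Dey et al. (2021) and Gläser and Pfetsch (2023). Dey and Shah (2021) give one for lot-sizing, which dynamic programming solves efficiently. Our tools come mostly from discrepancy theory and are credited where they are used.

Section 2 fixes notation and states an auxiliary rounding bound. Section 3 treats the set of means and its estimation, and Section 4 treats integer programming. Section 5 discusses limitations. The longer proofs are in the appendices.

## 2. Preliminaries

Let $\mathcal T_n$ be the set of isochronous ranked tree shapes with $n$ leaves. These are rooted binary trees with unlabelled leaves, whose internal nodes are numbered $1,\dots,n-1$ increasingly away from the root. We give every leaf the number $n$. A tree is determined by the parents of its internal nodes, so $|\mathcal T_n|\le n^n$.

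Arrays are indexed by the *cells* $(a,b)$, $1\le b<a\le n$, with row $a$ and column $b$. The *branch matrix* $Y$ of a tree counts, in cell $(a,b)$, the branches from node $b$ to a node numbered $a$. Its columns sum to 2, rows $2,\dots,n-1$ sum to 1, and row $n$ sums to $n$.

Let $\mathcal P_n$ be the set of nonnegative real arrays with these sums. Its integer points are exactly the branch matrices. Since it is a network flow polytope, it is their convex hull. Put

$$SX(a,b)=\sum_{a'\ge a,\ b'\le b}X(a',b').$$

The $\mathbf F$-matrix of a tree is given by $F_{a-1,b}=SY(a,b)$. We identify the tree with the array $F=SY$, whose entries lie in $[0,n]$. Then $d_1(F,F')=\|F-F'\|_1$ and $d_2(F,F')=\|F-F'\|$, where $\|\cdot\|$ is the Euclidean norm.

A *Fréchet mean* of a distribution $P$ under a distance $d$ is a tree $F$ minimizing $\sum_{F'}P(F')\,d(F,F')^2$. The distance is $d_2$ unless stated otherwise. In that case, expanding the square shows that the means are the trees nearest to the mean matrix $M=\sum_F P(F)F$. We write

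$$r(M)=\min_{F\in\mathcal T_n}\|F-M\|.$$

For the Kingman (Yule) distribution, the mean matrix is $M^*(a,b)=b(b+1)/(a-1)$, and for $i\ge2$,

$$\operatorname{Var}F_{ij}=\frac{j(j+1)(i-j)(i-j-1)}{i^2(i-1)}\le n \tag{1}$$

(Samyak and Palacios, 2021, Theorem 8 and its proof). By telescoping, $M^*=SX^*$, where $X^*\in\mathcal P_n$ is given by

$$X^*(a,b)=2b\rho_a,\qquad \rho_a=\frac1{a(a-1)}\quad(a<n),\qquad \rho_n=\frac1{n-1}. \tag{2}$$

**Proposition 1.** There is an absolute constant $C_0$ such that $r(M)\le C_0\,n\sqrt{\log n}$ for all $n\ge2$ and all $M\in\operatorname{conv}\mathcal T_n$.

Appendix A gives the proof. The closest result is that of Maga (2026), who rounds doubly stochastic matrices to permutation matrices with error $O(\log n)$ in every cumulative sum. We use the same recursive halving with a different step at each level. Our lower bound needs the mean square error $O(\log n)$, which is the order found by Davenport (1956) for the uniform measure on a square.

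## 3. Non-uniqueness of central summaries

### 3.1 The Fréchet mean set under $d_2$

**Theorem 2.** For each $\kappa\in(0,1]$ there are $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every distribution $P_0$ on $\mathcal T_n$, there is a distribution $\nu$ such that $(1-\kappa)P_0+\kappa\nu$ has two Fréchet means $F,F'$ for which

1. $d_2(F,F')\ge c\,n\sqrt{\log n}$;
2. at least $cn$ internal nodes have different parents in $F$ and $F'$.

If $\kappa$ and $P_0$ are rational, then $\nu$ can be chosen rational, so that the mixture is the empirical distribution of a finite sample.

Appendix B gives the proof. We construct a family of contaminations that moves about $n\log n$ Haar coefficients of $M$ independently. There are too few trees to approximate every vector of such coefficients. A fixed point argument then gives a member of the family for which a convex combination of the means is far from every tree. The means must therefore be spread out.

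Any two means are within $2r(M)$ of each other, so Proposition 1 shows that the order in Theorem 2 is optimal.

**Corollary 3.** As $n\to\infty$, the largest $d_2$ diameter of a Fréchet mean set on $\mathcal T_n$ is $\Theta(n\sqrt{\log n})$. This holds both for distributions and for finite samples of unrestricted size.

### 3.2 The Fréchet mean set under $d_1$

The $d_1$ diameter of $\mathcal T_n$ is at most $n^3$. The most balanced and most unbalanced trees satisfy $F^{\rm bal}\le F\le F^{\rm unb}$ entrywise for every tree $F$ (Samyak and Palacios, 2021, proof of Proposition 3).

**Proposition 4.** Let $n\ge10$ and $v=\lfloor(n-1)/9\rfloor$. Some distribution on $\{F^{\rm bal},F^{\rm unb}\}$ has two $d_1$ Fréchet means at $d_1$ distance at least $v^3/3$.

*Proof.* Let $\Delta=d_1(F^{\rm bal},F^{\rm unb})$ and $x=d_1(F,F^{\rm bal})$. With weight $p$ on $F^{\rm unb}$, the objective at $F$ is $p(\Delta-x)^2+(1-p)x^2$. Its minimum over real $x$ is at $x=p\Delta$. Since $x$ depends only on the sum of the entries of $F$, any two trees with equal entry sums are both means for a suitable $p$.

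Put $u=3v$. For a permutation $\pi$ of $\{1,\dots,u\}$, let $F_\pi$ be the tree in which node $2u+k$ has parent $u+\pi(k)$, and every other internal node $a\ge2$ has parent $a-1$. The leaf row of its branch matrix does not depend on $\pi$.

A branch in cell $(a,b)$ contributes to $\binom{a-b+1}{2}$ entries. Hence the entry sum of $F_\pi$ depends on $\pi$ only through $\sum_k k\pi(k)$, and it is the same for $\pi$ and $\pi^{-1}$.

Take $\pi(k)\equiv k+v\pmod u$. For $1\le i,j\le v$, the arrays $F_\pi$ and $F_{\pi^{-1}}$ differ by $\min(i,j)$ in cell $(2u+v+i+1,\,u+j)$. These differences sum to at least $v^3/3$. ∎

### 3.3 Estimating the Fréchet mean

The sample average of $\mathbf F$-matrices estimates $M$ at rate $m^{-1/2}$, uniformly over distributions. For the mean tree, no estimator is uniformly consistent when $n$ is large. Let $\mathcal U_n$ be the set of distributions $P$ that have a unique $d_2$ mean, denoted by $\bar F(P)$.

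**Corollary 5.** Let $\hat F$ range over all estimators based on $m$ independent draws from $P$.

1. For each $\kappa\in(0,1]$ there is $c>0$ such that, for all sufficiently large $n$, all $m\ge1$ and all $P_0$,
$$\inf_{\hat F}\ \sup_{P\in\mathcal U_n,\ \mathrm{TV}(P,P_0)\le\kappa}\mathbb E\|\hat F-\bar F(P)\|\ge c\,n\sqrt{\log n}.$$
2. For all sufficiently large $n$ and all $m\ge1$, with absolute implied constants,
$$\inf_{\hat F}\ \sup_{P\in\mathcal U_n}\mathbb E\|\hat F-\bar F(P)\|\asymp\frac{n^2}{\sqrt m}+n\sqrt{\log n}.$$
Any sample Fréchet mean attains this order.

*Proof.* Mixing a distribution with a positive point mass at one of its means makes that mean unique. We also use Le Cam's two-point bound: if $\mathrm{TV}(P_1^{\otimes m},P_2^{\otimes m})\le1/2$, every estimator has risk at least $\|\bar F(P_1)-\bar F(P_2)\|/4$ at one of $P_1,P_2$.

For part 1, let $P$ be the mixture given by Theorem 2 with $\kappa/2$, and let $F,F'$ be its two means. Apply the two-point bound to $(1-\eta)P+\eta\delta_F$ and $(1-\eta)P+\eta\delta_{F'}$, with $\eta=\min\{\kappa/2,1/(2m)\}$.

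For part 2, the sample mean matrix $\hat M$ satisfies $\mathbb E\|\hat M-M\|^2\le n^4/m$. By Proposition 1, a sample Fréchet mean is within $\|\hat M-M\|+2C_0n\sqrt{\log n}$ of $\bar F(P)$. This proves the upper bound.

For the lower bound, Proposition 4 and the Cauchy–Schwarz inequality give two trees at $d_2$ distance of order $n^2$. Form the two mixtures of these trees with weights $1/2\pm1/(10\sqrt m)$. By Pinsker's inequality, their $m$-fold products are at total variation distance below $1/4$. Make their means unique by adding sufficiently small point masses. By Proposition 1, these means are at distance at least
$$c'n^2/\sqrt m-2C_0n\sqrt{\log n},$$
where $c'>0$ is absolute. The two-point bound and part 1 together give the claim. ∎

## 4. Mixed integer programming

The program of Samyak and Palacios minimizes $\|F-M\|^2$, up to an additive constant, over the integer points of a polytope. Its continuous relaxation has value zero when $M$ is a mean matrix. To prove that a tree is optimal, a solver must raise this lower bound to $r(M)^2$.

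**Definition 6.** An *$(M,r)$-certificate* is a finite family of convex sets of arrays whose union contains $\mathcal T_n$, and on each of which $\|\cdot-M\|\ge r$.

Consider a branch and bound run of the following kind. It divides the trees among subproblems by arbitrary rules. For each subproblem it keeps a convex relaxation containing the trees of that subproblem, tightened by any inequalities valid for those trees. It closes a subproblem when the relaxation is empty, or when the objective on the relaxation is at least the value of a tree already found.

The relaxations at the closed subproblems of a completed run form an $(M,r(M))$-certificate. Auxiliary variables are allowed, since affine images of convex sets are convex. The size of the smallest certificate is therefore a lower bound on the number of nodes, even if an optimal tree is supplied at the start.

**Theorem 7.**

1. For each $\varepsilon>0$ there is $c>0$ such that, for all sufficiently large $n$, every $(M^*,\varepsilon n\sqrt{\log n})$-certificate has at least $\exp(cn\log n)$ members.
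2. There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large $n$ and all $M$ with $\|M-M^*\|\le c_1n\sqrt{\log n}$, every $(M,r(M))$-certificate has at least $\exp(c_2n\log n)$ members.

Part 2 covers the Kingman distribution itself, the model timed in Figure 3 of Samyak and Palacios (2021). By (1) and Markov's inequality, it also covers a sample of $m$ independent Kingman trees with probability at least $1-n/(c_1^2m\log n)$. This probability tends to one when $m\ge n$. The order of the exponent is optimal, because the singletons form a certificate with at most $n^n$ members.

The proof uses two lemmas, proved in Appendices C and D. The first keeps all trees away from $M^*$. The second constructs a random tree whose deviation from $M^*$ is spread over many directions.

**Lemma 8.** There is an absolute $c_1>0$ such that $r(M^*)\ge3c_1n\sqrt{\log n}$ for all sufficiently large $n$.

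**Lemma 9.** For each $\varepsilon>0$ there is $C$ such that, for all sufficiently large $n$, there are a random tree $F$ and a random array $G$ with
$$\mathbb E\|F-M^*-G\|^2\le\tfrac18\varepsilon^2n^2\log n,$$
and $\mathbb E\,e^{\langle G,\theta\rangle}\le e^{Cn\|\theta\|^2}$ for every array $\theta$.

*Proof of Theorem 7.* Put $r=\varepsilon n\sqrt{\log n}$ and take $F,G$ from Lemma 9. The event $\mathcal E=\{\|F-M^*-G\|\le r/2\}$ has probability at least $1/2$.

Each member of an $(M^*,r)$-certificate lies in a half-space $\{B:\langle B-M^*,\theta\rangle\ge r\}$ with $\|\theta\|=1$. If $\mathcal E$ occurs and $F$ lies in that member, then $\langle G,\theta\rangle\ge r/2$. By Chernoff's bound, this has probability at most $\exp(-r^2/(16Cn))$. The members cover all trees, so their number is at least
$$\tfrac12\exp\!\left(\frac{\varepsilon^2n\log n}{16C}\right).$$
This proves part 1.

In part 2, Lemma 8 gives $r(M)\ge2c_1n\sqrt{\log n}$. By the triangle inequality, an $(M,r(M))$-certificate is also an $(M^*,c_1n\sqrt{\log n})$-certificate, and part 1 applies. ∎

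## 5. Discussion

In the worst case, a $d_2$ Fréchet mean is determined up to about $\sqrt{\log n}$ lineages per matrix entry, and no more finely. Its individual parent assignments can be unstable however many trees are observed.

Our results are asymptotic, and the constants in the lower bounds are small. Theorem 2 gives no bound on the sample size needed for an exact tie. It applies near the Kingman distribution, but the diameter of the Kingman mean set itself remains open.

Theorem 7 concerns certified lower bounds on the original objective. It does not cover reformulations that change the objective at non-integer points, dominance rules such as those of dynamic programming, or heuristics such as simulated annealing. We have not treated branch lengths or heterochronous sampling.

## Appendix A. Proof of Proposition 1

### A.1 Reduction to rectangles

To *halve* an integer interval $I$ with $|I|\ge2$ is to split it into its first $\lceil|I|/2\rceil$ elements, $I^-$, and the rest, $I^+$. Repeated halving, with singletons left unchanged, gives partitions at levels $0,1,2,\dots$. If $J\subseteq I$ lies $q$ levels below $I$, then

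$$|J|-1\le2^{-q}(|I|-1),\qquad\text{so}\qquad |J|\le2^{1-q}|I|\quad\text{if }|J|\ge2. \tag{3}$$

Apply this to $\{1,\dots,n\}$. Each non-singleton interval $I$ at level $\ell$ gives a *block* $Q=I^+\times I^-$ of level $\ell$. The blocks partition the cells. By (3), those of level $\ell$ contain at most $2^{-\ell}n^2$ cells in total.

For an array $X$, let $S_QX$ denote the sum defining $SX$, restricted to $Q$. Let $s_Q(a)$ be the mass of $X$ in the rows $\ge a$ of $Q$, and $t_Q(b)$ its mass in the columns $\le b$ of $Q$.

Suppose $(a,b)$ lies in the block $Q$ of an interval $I$ at level $\ell$. The quadrant $\{a'\ge a,\ b'\le b\}$ meets only $Q$ and the blocks $Q'$ of the $\ell$ proper ancestors $J$ of $I$. Such a block contributes $t_{Q'}(b)$ if $I\subseteq J^-$, and $s_{Q'}(a)$ if $I\subseteq J^+$. Thus

$$SX(a,b)=S_QX(a,b)+\bigl(\ell\text{ terms of the form }s_{Q'}(a)\text{ or }t_{Q'}(b)\bigr). \tag{4}$$

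**Lemma 10.** For every $X\in\mathcal P_n$ there is $X'\in\mathcal P_n$ such that:

1. in every block, $X'$ has integer row and column sums, and its partial sums $s'_Q,t'_Q$ differ from $s_Q,t_Q$ by less than 1;
2. $\|SX'-SX\|\le9n$;
3. if $X=X^*$, then $S_QX'(a,b)=s'_Q(a)t'_Q(b)/K_Q$ whenever the total $K_Q$ of $X'$ in $Q$ is positive.

*Proof.* We round the partial sums by a flow, in the manner of Knuth (1995). Make each row a source with supply equal to its row sum, and each column a sink with demand 2. For the block $Q$ of an interval $I$, form a path through new vertices $(Q,x)$, $x\in I$, in decreasing order of $x$. Add an arc from row $a$ to $(Q,a)$ for $a\in I^+$, and from $(Q,b)$ to column $b$ for $b\in I^-$.

The row and column sums of $X$ in the blocks define a flow. The path arc leaving $(Q,a)$ carries $s_Q(a)$, and the path arc entering $(Q,b)$ carries $t_Q(b)$. By flow integrality, there is a flow whose value on every arc is the floor or ceiling of the original value. It prescribes nonnegative integer row and column sums in each block. These satisfy part 1 and add up to the sums required in $\mathcal P_n$.

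Fix a block with old total $\mu$ and new total $K$, so that $|K-\mu|<1$. If $K=0$, set $X'=0$ there. Otherwise $\mu>0$, and Sklar's theorem gives
$$S_QX(a,b)=\mu\,\Gamma\bigl(s_Q(a)/\mu,\ t_Q(b)/\mu\bigr),$$
where $\Gamma$ is a distribution function on $[0,1]^2$ with uniform marginals. Define $X'$ on $Q$ by
$$S_QX'(a,b)=K\,\Gamma\bigl(s'_Q(a)/K,\ t'_Q(b)/K\bigr).$$
This array is nonnegative and has the prescribed sums. For $X^*$, the product form (2) allows $\Gamma(x,y)=xy$, which gives part 3.

The function $\Gamma$ is bounded by 1 and is 1-Lipschitz in each variable. Also $K|s'_Q/K-s_Q/\mu|\le2$, and likewise for $t_Q$. Hence $|S_QX'-S_QX|\le5$, including when $K=0$. By (4),
$$\|SX'-SX\|^2\le n^2\sum_{\ell\ge0}(\ell+5)^22^{-\ell}=76n^2. \qquad∎$$

Any nonnegative integer array $Y$ with the same row and column sums as $X'$ in every block is a branch matrix. By (4), it satisfies

$$SY-SX'=S_Q(Y-X')\quad\text{on each block }Q. \tag{5}$$

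### A.2 Rounding one block

Write $M=SX$ with $X\in\mathcal P_n$, and take $X'$ from Lemma 10. Fix a block $Q=I^+\times I^-$. Append zero columns so that their total number is $2^h<2|I^-|$. List the rows in decreasing order of $a$, replacing a row of sum $k$ by $k$ equal rows of sum 1. Each row is now a probability measure on the columns.

We proceed in stages $\ell=0,\dots,h-1$, preserving the column sums. Before stage $\ell$, each row is supported in one dyadic interval $J$ of length $2^{h-\ell}$. Call it *mixed* if it charges both halves of $J$. The total mass in the left half is an integer, so $J$ never has exactly one mixed row.

While $J$ has mixed rows, take the first two, $\alpha$ and $\beta$. Write $\alpha+\beta=\gamma^-+\gamma^+$, where $\gamma^-$ is the leftmost unit of mass. The mean of $\alpha$ lies between those of $\gamma^-$ and $\gamma^+$. We can therefore replace $(\alpha,\beta)$ at random by $(\gamma^-,\gamma^+)$ or $(\gamma^+,\gamma^-)$ so that the mean of each row is preserved in expectation. This pairing is modelled on the pivotal method of Deville and Tillé (1998).

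At least one of $\gamma^\pm$ is unmixed, so each stage terminates. After the last stage, all rows are point masses. Merging the copies of each row gives an integer array $Y$ on $Q$ with the required sums.

Fix $s$. Let $\Delta_\ell(b)$ be the change, during stage $\ell$, in the mass that the first $s$ rows give to columns $\le b$. A step affects the sum of these rows only if $\alpha$ is among them and $\beta$ is not. In that case $\alpha$ is the only mixed row of $J$ among them. Unmixed rows are not touched again in the stage, so all such steps in $J$ are successive modifications of the same row.

It follows that on each $J$, the function $\Delta_\ell$ is a difference of two distribution functions. It is bounded by 1 in absolute value and has variation at most 2 on $J$. Moreover, $\sum_{b\in J}\Delta_\ell(b)$ is minus the change in the sum of the means of those of the first $s$ rows that lie in $J$. It therefore has conditional expectation zero given the earlier stages.

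Let $\ell<\ell'$. On each interval of stage $\ell'$, we may subtract from $\Delta_\ell$ its value at the first point without changing $\mathbb E\sum_b\Delta_\ell(b)\Delta_{\ell'}(b)$. The variation bound then gives
$$\Bigl|\mathbb E\sum_b\Delta_\ell(b)\Delta_{\ell'}(b)\Bigr|\le2^{h-\ell'}\cdot2\cdot2^\ell.$$
Hence
$$\mathbb E\sum_b\Bigl(\sum_\ell\Delta_\ell(b)\Bigr)^2\le h2^h+4\cdot2^h\sum_{\ell<\ell'}2^{\ell-\ell'}\le5h2^h.$$

Apply this with $s=s'_Q(a)$, and sum over the rows $a$ and the blocks $Q$. By (5),
$$\mathbb E\|SY-SX'\|^2\le5n^2\lceil\log_2n\rceil.$$
Lemma 10(2) completes the proof. ∎

## Appendix B. Proof of Theorem 2

### B.1 Haar coefficients

Choose $w=4^h$ with $n/16<w\le n/4$, and let
$$U=\{(a,b):2w<a\le3w,\ w<b\le2w\}.$$
This square avoids row $n$. By (2), $X^*\ge1/(8w)$ on $U$. We use the coordinates $(3w+1-a,\ b-w)\in\{1,\dots,w\}^2$, in which $S$ sums over smaller or equal values of both coordinates.

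A *box* is a product $R=J\times J'\subseteq U$ of 4-adic intervals, each of length at least 4. Let $\chi_J$ be $+1$ on the first half of $J$, $-1$ on the second half, and zero elsewhere. The arrays $\chi_R=\chi_J\otimes\chi_{J'}$ are orthogonal, with $\|\chi_R\|^2=|R|$.

Let $\phi_J$ equal $\min(k-1,|J|-k+1)$ at the $k$th point of $J$ and vanish outside $J$. Put $\phi_R=\phi_J\otimes\phi_{J'}$. Exchanging the order of summation gives, for every array $X$,

$$\langle SX,\chi_R\rangle=\langle X,\phi_R\rangle,\qquad 0\le\phi_R\le\frac{|R|}4,\qquad\sum\phi_R=\frac{|R|^2}{16}. \tag{6}$$

Let $g_J$ take the values $-1,1,1,-1$ on the four quarters of $J$ and vanish elsewhere. Put $g_R=g_J\otimes g_{J'}$. The function $g_J$ is orthogonal to affine functions, $\phi_J$ is affine on each quarter of $J$, and $\langle g_J,\phi_J\rangle=|J|^2/8$.

A box $R'\ne R$ with $|R'|\le|R|$ either has the same shape as $R$ and is disjoint from it, or is shorter than $R$ in one coordinate. Therefore

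$$\langle g_R,\phi_R\rangle=\frac{|R|^2}{64},\qquad\langle g_{R'},\phi_R\rangle=0\quad(R'\ne R,\ |R'|\le|R|). \tag{7}$$

### B.2 A cube of contaminations

We use a Riesz product, following Halász (1981) and Temlyakov (1995); see also the construction of Talagrand (1994).

Fix an integer $q\ge1$, depending only on $\kappa$, such that
$$\lambda:=\kappa4^q/512\ge64C_0.$$
Let $\mathcal R$ be the set of boxes of area $A=4^qw$. They have $H=h-q+1$ shapes, and the boxes of each shape tile $U$. Their number is $N=Hw^2/A$. For large $n$,

$$H\ge\tfrac12\log n,\qquad N\ge\frac{n\log n}{32\cdot4^q}. \tag{8}$$

For $z\in[-1,1]^{\mathcal R}$, define on $U$
$$\Pi_z=\prod_{\text{shapes}}\Bigl(1+\sum_{R\text{ of that shape}}z_Rg_R\Bigr)\ge0.$$
Boxes of $\mathcal R$ with different shapes have different side lengths in each coordinate. A product of two or more $g_R$ of different shapes is thus zero or $\pm g_{R'}$, where $R'$ is their intersection and $|R'|<A$. So $\Pi_z-1-\sum_Rz_Rg_R$ is a linear combination of arrays $g_{R'}$ with $|R'|<A$. In particular, all row and column sums of $\Pi_z-1$ vanish.

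Set $X_z=X^*+(\Pi_z-1)/(8w)$ on $U$, and $X_z=X^*$ elsewhere. Then $X_z\in\mathcal P_n$, so $SX_z$ is the mean matrix of some distribution $\nu_z$. Let $M_z$ be the mean matrix of $(1-\kappa)P_0+\kappa\nu_z$. It depends continuously on $z$.

Define an affine map $L$ from arrays to $\mathbb R^{\mathcal R}$ by
$$L(B)_R=\frac{\langle B-M_{\mathbf 0},\chi_R\rangle}{\lambda A},$$
where $M_{\mathbf 0}$ is $M_z$ at $z=0$. By (6), (7) and Bessel's inequality,

$$L(M_z)=z,\qquad\|L(B)-L(B')\|\le\frac{\|B-B'\|}{\lambda\sqrt A}. \tag{9}$$

Let $\mathcal N(z)$ be the convex hull of the trees nearest to $M_z$. By Proposition 1, (8), (9) and $n<16w$, every $B\in\mathcal N(z)$ satisfies

$$\|L(B)-z\|^2\le\frac{C_0^2n^2\log n}{\lambda^2A}\le\frac{512C_0^2N}{\lambda^2}\le\frac N8. \tag{10}$$

### B.3 A vector missed by all trees

Let $0<\varepsilon<1/2$, and draw $\tau$ uniformly from $[-\frac12,\frac12]^{\mathcal R}$. For a fixed tree $F$, the probability that $|L(F)_R-\tau_R|\le\varepsilon$ for at least $N/4$ boxes is at most $2^N(2\varepsilon)^{N/4}$.

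By (8), there are at most $\exp(32\cdot4^qN)$ trees. Choose $\varepsilon$ sufficiently small in terms of $q$. A union bound then gives a vector $\tau$ such that

$$\#\{R:|L(F)_R-\tau_R|\le\varepsilon\}<N/4\qquad\text{for every tree }F. \tag{11}$$

### B.4 The fixed point

Kakutani's theorem states that a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point, provided it has a closed graph and nonempty convex values. Apply it on $[-1,1]^{\mathcal R}\times\operatorname{conv}\mathcal T_n$ to
$$(z,B)\longmapsto\bigl\{\operatorname{clip}(z+\tau-L(B))\bigr\}\times\mathcal N(z),$$
where $\operatorname{clip}$ truncates each coordinate to $[-1,1]$. The graph is closed because $\mathcal T_n$ is finite, so that $\mathcal N(z')\subseteq\mathcal N(z)$ for all $z'$ near $z$.

We obtain $z$ and $B\in\mathcal N(z)$ with $z=\operatorname{clip}(z+\tau-L(B))$. If $L(B)_R<\tau_R$, then $z_R=1$. If $L(B)_R>\tau_R$, then $z_R=-1$. In either case $|L(B)_R-z_R|>1/2$. By (10), it follows that $L(B)_R=\tau_R$ for at least $N/2$ boxes.

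Let $F$ be a tree nearest to $M_z$. By (11), $\|L(F)-L(B)\|_1\ge\varepsilon N/4$. Since $B$ is a convex combination of nearest trees, one of them, $F'$, satisfies

$$\|L(F)-L(F')\|_1\ge\varepsilon N/4. \tag{12}$$

Both trees are Fréchet means of $(1-\kappa)P_0+\kappa\nu_z$. By (9), (12) and the Cauchy–Schwarz inequality,
$$\|F-F'\|\ge\frac{\lambda\varepsilon}4\sqrt{AN}=\frac{\lambda\varepsilon}4\,w\sqrt H.$$
This proves part 1.

Suppose that $k$ internal nodes have different parents in $F$ and $F'$. The two branch matrices then differ on $U$ by at most $2k$ in $\ell_1$ norm. Each cell of $U$ lies in $H$ boxes of $\mathcal R$, so (6) gives $\|L(F)-L(F')\|_1\le kH/(2\lambda)$. By (12), $k\ge\lambda\varepsilon w/(2\cdot4^q)$. This proves part 2.

Finally, the distributions $\nu$ for which both $F$ and $F'$ are means of $(1-\kappa)P_0+\kappa\nu$ form a nonempty polytope. If $\kappa$ and $P_0$ are rational, its defining inequalities are rational, so it contains a rational point. ∎

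## Appendix C. Proof of Lemma 8

This is the argument of Roth (1954), in the notation of Appendix B.1. The boxes of area $w/4$ have $h-2$ shapes, with $4w$ disjoint boxes of each shape. A tree $F$ has at most $w$ branches in $U$, so at least $3w$ boxes of each shape contain none. For such a box, (6) gives
$$\langle M^*-F,\chi_R\rangle=\langle X^*,\phi_R\rangle\ge\frac1{8w}\cdot\frac{(w/4)^2}{16}=\frac w{2048}.$$
By Bessel's inequality,
$$\|M^*-F\|^2\ge\frac{12(h-2)w^2}{2048^2},$$
which has order $n^2\log n$. ∎

## Appendix D. Proof of Lemma 9

### D.1 A random permutation

When $K$ is a power of two, the following construction is a form of the scrambled net of Owen (1995). We need it for every $K$.

**Lemma 11.** Let $K,q\ge1$ be integers and $h=\lceil\log_2K\rceil$. There is a random permutation $\pi$ of $\{1,\dots,K\}$ whose discrepancy
$$D(s,t)=\#\{k\le s:\pi(k)\le t\}-st/K,\qquad 1\le s,t\le K,$$
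satisfies $\mathbb ED(s,t)^2\le h$. Moreover, there is a random $K\times K$ array $W$ such that, for all $s,t$ and all $K\times K$ arrays $\theta$,
$$\mathbb E\bigl(D(s,t)-W(s,t)\bigr)^2\le13\cdot2^{-q}h,\qquad\mathbb E\,e^{\langle W,\theta\rangle}\le e^{8qK\|\theta\|^2}.$$

*Proof.* **Construction.** Halve $\{1,\dots,K\}$ repeatedly. We choose the sets $\pi^{-1}(I)$ level by level, with fresh randomness for each split. Suppose $|I|=k\ge2$, and put $p=\lceil k/2\rceil/k\in[\frac12,\frac23]$. We specify the number $\sigma(u)$ of the first $u$ elements of $\pi^{-1}(I)$ that are sent to $I^-$, in the form
$$\sigma(2v)=v+A_v,\qquad\sigma(2v+1)=v+B_v.$$

- If $k$ is even, let $A_v=0$ and let the $B_v$ be independent fair bits.
- If $k=2j+1$, let $A_0,\dots,A_j$ be independent bits with $\mathbb EA_v=v/k$, and put $B_j=1$. For $v<j$, put $B_v=\max(A_v,A_{v+1},Z_v)$, with further independent bits $Z_v$ chosen so that $\mathbb EB_v=(v+j+1)/k$. This is possible because $\mathbb E\max(A_v,A_{v+1})\le(2v+1)/k$.

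In both cases $\sigma$ rises from $0$ to $\lceil k/2\rceil$ in steps of 0 or 1. Each variable $e_I(u)=\sigma(u)-pu$ has mean zero and takes values in an interval of length 1. These variables are independent as $u$ ranges over a residue class modulo 4.

Let $N_I(s)=\#\{i\le s:\pi(i)\in I\}$. We have
$$N_{I^-}=pN_I+e_I(N_I),\qquad N_{I^+}=(1-p)N_I-e_I(N_I).$$
Since $p,1-p\le2/3$, induction gives $|N_I(s)-s|I|/K|\le3$. Hence each value of $N_I$ is taken by at most $7K/|I|$ values of $s$.

**Martingale expansion.** Put $u_I(t)=|I\cap[1,t]|/|I|$ and $\psi_I=u_{I^-}-u_{I^+}$. The function $\psi_I$ is supported on $I$, takes values in $[0,1]$, and has increments at most $3/|I|$ in absolute value.

The sum $\sum_IN_I(s)u_I(t)$ over the intervals of one level equals $st/K$ at level 0. It equals $st/K+D(s,t)$ at level $h$. Taking successive differences gives
$$D=\sum_{\ell=0}^{h-1}\Delta_\ell,\qquad\Delta_\ell(s,t)=\sum_{I\text{ at level }\ell,\ |I|\ge2}e_I(N_I(s))\,\psi_I(t).$$
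The $\Delta_\ell(s,t)$ are martingale differences bounded by 1 in absolute value. Thus $\mathbb ED(s,t)^2\le h$.

Write $\mathbb E_\ell$ for expectation given the splits before level $\ell$. We have
$$\langle\Delta_\ell,\theta\rangle=\sum_{I,u}e_I(u)\theta_{I,u},\qquad\theta_{I,u}=\sum_{s:\,N_I(s)=u}\ \sum_{t\in I}\psi_I(t)\theta(s,t).$$
The sums defining the $\theta_{I,u}$ run over disjoint sets of at most $7K$ pairs, so $\sum\theta_{I,u}^2\le7K\|\theta\|^2$. Hoeffding's lemma gives $\mathbb E\exp(xe_I(u))\le\exp(x^2/8)$. Hölder's inequality over the four residue classes now yields

$$\mathbb E_\ell\,e^{\langle\Delta_\ell,\theta\rangle}\le\exp\Bigl(\tfrac12\sum\theta_{I,u}^2\Bigr)\le e^{4K\|\theta\|^2}. \tag{13}$$

**Separating the levels.** Let $V_\ell$ average an array in the variable $t$ over the intervals of level $\ell$. Set $V_\ell=0$ for $\ell<0$, and note that $V_\ell$ is the identity for $\ell\ge h$. These are nested orthogonal projections, so
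$$\sum_\ell\|(V_{\ell+q}-V_{\ell-q})\theta\|^2\le2q\|\theta\|^2.$$
Define
$$W=\sum_{\ell=0}^{h-1}(V_{\ell+q}-V_{\ell-q})\Delta_\ell.$$
Applying (13) successively, with $(V_{\ell+q}-V_{\ell-q})\theta$ in place of $\theta$, proves the exponential bound.

The remainder $D-W$ is the sum of the martingale differences
$$(\Delta_\ell-V_{\ell+q}\Delta_\ell)+V_{\ell-q}\Delta_\ell.$$
By (3) and the increment bound on $\psi_I$, every entry of the first term is at most $3\cdot2^{-q}$ in absolute value.

The second term vanishes if $\ell<q$. Otherwise, for $t$ in an interval $J$ of level $\ell-q$, it equals $\sum_Iw_Ie_I(N_I(s))$. Here $I\subseteq J$ runs over the non-singleton intervals of level $\ell$, and $0\le w_I\le|I|/|J|\le2^{1-q}$. The summands are conditionally independent and centred, so the second moment is at most $\sum w_I^2\le2^{1-q}$.

Each level therefore contributes at most $18\cdot4^{-q}+4\cdot2^{-q}\le13\cdot2^{-q}$ to the second moment of $D(s,t)-W(s,t)$. ∎

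### D.2 From permutations to a tree

Apply Lemma 10 to $X^*$. Independently for each block $Q$ with $K_Q>0$, take $\pi_Q,D_Q,W_Q$ from Lemma 11 with $K=K_Q\le2n$. Set $D_Q=W_Q=0$ whenever an argument is zero; this also covers blocks with $K_Q=0$.

List the rows of $Q$ in decreasing order and its columns in increasing order. Repeat each as many times as its sum in $X'$ within $Q$. For each $k\le K_Q$, place a branch in the $k$th listed row and the $\pi_Q(k)$th listed column. This defines a random tree $F$. By (5) and Lemma 10(3),
$$F(a,b)-SX'(a,b)=D_Q\bigl(s'_Q(a),t'_Q(b)\bigr),\qquad(a,b)\in Q.$$

Fix $\eta\in(0,1)$. Call a cell *good* if $b\ge\eta n$ and $a-b\ge\eta n$. At most $2\eta n^2$ cells are not good. Put $G(a,b)=W_Q(s'_Q(a),t'_Q(b))$ on the good cells of $Q$, and $G=0$ on all cells that are not good. Lemmas 10(2) and 11 give
$$\mathbb E\|F-M^*-G\|^2\le162n^2+2\bigl(2\eta+13\cdot2^{-q}\bigr)n^2\lceil\log_2(2n)\rceil.$$
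Choose $\eta$ small and $q$ large, in terms of $\varepsilon$ only. The right side is then at most $\varepsilon^2n^2\log n/8$ for large $n$.

It remains to prove the exponential bound. If $Q=I^+\times I^-$ contains a good cell, then $|I^\pm|\ge\eta n/3$. Since $\rho_a\ge n^{-2}$, every row of $Q$ has $X^*$-mass at least $\eta^2/9$. The same holds for every column $b\ge\eta n$ of $Q$.

By Lemma 10(1), two good cells of $Q$ with the same pair $(s'_Q(a),t'_Q(b))$ therefore differ by less than $18/\eta^2$ in each coordinate. So each pair comes from at most $\omega=(19/\eta^2)^2$ good cells of $Q$.

Given $\theta$, let $\theta_Q(s,t)$ be its sum over the good cells of $Q$ with pair $(s,t)$. Then
$$\langle G,\theta\rangle=\sum_Q\langle W_Q,\theta_Q\rangle,\qquad\sum_Q\|\theta_Q\|^2\le\omega\|\theta\|^2.$$
Independence of the blocks and Lemma 11 give
$$\mathbb E\,e^{\langle G,\theta\rangle}\le\exp\bigl(16q\omega\,n\|\theta\|^2\bigr).$$
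This proves Lemma 9 with $C=16q\omega$. ∎
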